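# Discounted Online Learning with Neural Networks: Strong Convexity from Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong learning, the weights of a network are often regularized towards their random initial values. Online learning theory explains this practice when the model is linear in its parameters, or nearly so. We give an explanation for two-layer networks that learn their features. At infinite width, the squared distance to a Gaussian initialization induces a *strongly convex* regularizer on the function the network computes. This holds in the supremum norm, at any distance from the initialization, with a dimension-free modulus.

At finite width, a single draw of the initialization works forever, even if the adversary sees it. Let $H$ be the effective horizon, $d$ the input dimension and $s$ the scale of the initialization. With width $\tilde O(dH^3)$, the regularized leader has discounted regret $O(r\sqrt{H\max(1,r/s)})$ at all times, against all networks within distance $r$ of the initialization. This rate is tight for the algorithm whenever it is nontrivial, and minimax optimal when $r\le s$. In contrast, ordinary weight decay has linear regret at every width and strength. We assume that each training problem is solved to near-global optimality.

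## 1 Introduction

A model that stays in service has to keep training, and to discount old data as they go out of date. Consider a network that forecasts demand for years and is refitted every day on recent records. These records do not determine the network, so a regularizer must settle the rest. One choice that works well in practice is to pull the weights towards their random initial values [10]. It is not obvious why this should help, since those values say nothing about the task.

Zhang, Bombara and Yang [23] studied such regularization through discounted *Online Convex Optimization* (OCO). Their algorithm discards old data while retaining an inductive bias $x^*$, and its regret scales with the distance from $x^*$ to the comparator. They also identify what this leaves unexplained. For neural networks, a main purpose of regularization is *stability*, and a convex model cannot exhibit the instability that needs preventing.

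Convex theory is usually carried over to networks by keeping them in the *lazy regime*, where the features hardly change. This paper treats the regime where every neuron may move by a constant amount, so that the network is far from its linearization at every width. The conclusion is the following.

> The noise in the initialization makes a wide network a strongly convex learner, *provided that the regularizer remembers this noise*.

### 1.1 Contribution

We analyze *Follow the Regularized Leader* (FTRL) in its plainest form: minimize the discounted training loss plus the squared distance to the initialization.

- Section 2 shows that at infinite width, this penalty is strongly convex in function space, with modulus of order $1/(1+R/s)$ within distance $R$ of the initialization (Theorem 3). Hence the trained function is unique and stable under changes of the data. As a special case, the squared Wasserstein distance to a Gaussian mixture is strongly convex in the max-sliced $W_1$ distance, with no dependence on the dimension.

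- Section 3 gives the main result, a discounted regret bound for one network of fixed, polynomial width (Theorem 5). With high probability over the initialization, it holds for all infinite data streams at once. Theorem 7 shows that the dependence on the distance, the horizon and the initialization scale is tight, and that the width must grow linearly in $d$.

These results concern the regularizer. We assume access to past data and to a near-global minimizer of the training objective, and make no claim that gradient descent finds one.

### 1.2 Related work

**Discounting.** Our starting point is [23]. Unknown discount factors were later handled in [20]. Both works assume convexity in the parameters.

**Nonconvex online learning.** Given an optimization oracle, linear perturbations yield sublinear regret for Lipschitz losses [2], with rate $O(k^{3/2}\sqrt T)$ for $k$ parameters [18]; see [7, 19] for recent developments. Expanding the square shows that a random anchor is a linear perturbation, and perturbations are known to act as regularizers [1]. These regret bounds grow with the number of parameters and require randomness hidden from the adversary. Ours needs neither.

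Regret bounds for gradient methods cover lazy networks [8] and special reparameterizations of convex problems [5]. Sequential complexities give $\tilde O(\sqrt T)$ regret for norm-bounded networks [16], through a minimax argument that does not identify a training objective.

**Convexity in function space.** For wide two-layer networks, weight decay induces a convex penalty that is not strongly convex [4]. Mean-field analyses obtain curvature by adding entropy, which corresponds to continually injected noise [13]. The squared Wasserstein distance to a density is strictly convex [17], and [6] gives quantitative versions with dimension-dependent constants under regularity assumptions. Closest in spirit, [11] derives Wasserstein generalization bounds for very smooth losses from the strong convexity of a smoothed relative entropy. We prove strong convexity of the transport cost itself, against nonsmooth test functions.

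**Practical lifelong learning.** Continually trained networks lose plasticity [9], and regularization towards the initialization was proposed as a remedy in [10]. The recent analysis of width and plasticity in [24] is carried out in the lazy regime.

### 1.3 Notation

$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For $x=(w_1,\dots,w_m)$, let $\|x\|_m^2=\frac1m\sum_j\|w_j\|^2$. For a function on the input set $\mathcal Z$, let $\|f\|_\infty=\sup_z|f(z)|$. For a finitely supported $c:\mathcal Z\to\mathbb R$, let $\langle c,f\rangle=\sum_z c(z)f(z)$. The indicator of the point $z$ is $\mathbf 1_z$, and $y_+=\max(y,0)$. Finally, $C$ and $c_0$ denote positive universal constants.

## 2 Hidden strong convexity

**Setting.** Fix a discount factor $\lambda\in[1/2,1)$ and let $H=1/(1-\lambda)$. Inputs lie in a subset $\mathcal Z$ of the unit ball of $\mathbb R^d$. Each round has two steps.

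1. The learner picks network parameters $x_t$.
2. The environment reveals an input $z_t\in\mathcal Z$ and a convex, 1-Lipschitz loss $l_t:\mathbb R\to\mathbb R$.

The discounted regret against parameters $u$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\lambda^{T-t}\big[l_t(f_{x_t}(z_t))-l_t(f_u(z_t))\big].$$

The weights sum to at most $H$, so we call regret of order $H$ *linear*.

**Network.** A network of width $m$ has parameters $x=(w_1,\dots,w_m)$ with $w_j\in\mathbb R^k$, and fixed coefficients $a_j\in[-1,1]$. It computes

$$f_x(z)=\frac1m\sum_{j=1}^m a_j\,\varphi(w_j,z).$$

We assume that for every $z$ there is a matrix $A_z$ with $\|A_z\|_F\le1$, such that

$$|\varphi(w,z)-\varphi(w',z)|\le\|A_z(w-w')\|,\tag{1}$$

and that

$$|\varphi(w,z)-\varphi(w,z')|\le\|w\|\,\|z-z'\|.\tag{2}$$

The main example is $\varphi(w,z)=\sigma(\langle w,z\rangle)$ for any 1-Lipschitz activation, with $A_z=z^\top$. Both layers may be trained if the factors are bounded, as in $\varphi((b,v),z)=\frac12\tanh(b)\tanh(\langle v,z\rangle)$. Note that (1) implies $\|f_x-f_{x'}\|_\infty\le\|x-x'\|_m$.

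**Inductive bias.** The initialization $x^*$ has components

$$w_j^*=\bar w_j+sZ_j,\qquad Z_j\sim N(0,I_k)\text{ independent}.$$

The center $\bar x=(\bar w_1,\dots,\bar w_m)$ is arbitrary and may be pre-trained. We assume $s>0$ unless stated otherwise. For $\eta>0$, define

$$J_t(x)=\eta\sum_{i<t}\lambda^{t-i}l_i(f_x(z_i))+\frac12\|x-x^*\|_m^2.\tag{3}$$

*Anchored FTRL* outputs any $x_t$ with $J_t(x_t)\le\min J_t+\eta^2$.

For examples and lower bounds we use the *standard ReLU network*. Here $\varphi(w,z)=\langle w,z\rangle_+$, the input set is the unit ball, $\bar x=0$, and $a_j\in\{\pm1\}$ with at least half of the signs positive.

### 2.1 Preliminary

For a linear model, a regularizer centered at the origin is enough to obtain low regret. For a network this fails, whatever the radial shape of the regularizer.

**Proposition 1.** *Consider the standard ReLU network of any width. Replace the penalty in (3) by any real-valued, possibly time-varying function of $(\|w_1\|,\dots,\|w_m\|)$, and let $x_t$ be an exact minimizer. There is a fixed stream of period two such that, for every $r>0$, some $u$ with $\|u\|_m\le r$ satisfies $\limsup_T\mathrm{Reg}_T(u)\ge rH/4$.*

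This covers weight decay, group sparsity, and the radial regularizers of parameter-free OCO when centered at the origin. The failure arises because all positive neurons follow the same feature and switch features together. A random anchor gives each neuron its own switching threshold. The difficulty is to quantify this effect without paying for the dimension.

### 2.2 Absorption trick

Consider a single neuron with anchor $w^*=\bar w+sZ$. For a Lipschitz function $F:\mathbb R^k\to\mathbb R$ and $\alpha>0$, define

$$M_\alpha(F)=\sup_w\Big[F(w)-F(w^*)-\frac\alpha2\|w-w^*\|^2\Big].$$

This lies in $[0,\mathrm{Lip}(F)^2/(2\alpha)]$, and every maximizer is within distance $2\,\mathrm{Lip}(F)/\alpha$ of $w^*$. All our upper bounds rest on the next inequality.

**Lemma 2.** *Let $F$ be Lipschitz, and suppose $|h(w)-h(w')|\le\|A(w-w')\|$ with $\|A\|_F\le1$. For all $\tau\ge0$ and $\varepsilon\in(0,1)$,*

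$$\mathbb E\,\frac{M_1(F+\tau h)+M_1(F-\tau h)}2\le\mathbb E\,M_{1-\varepsilon}(F)+\frac{\pi\tau^2}4+\frac{\pi^2\tau^4}{32\,\varepsilon s^2}.$$

*Proof.* Let $D(w)=F(w)-F(w^*)-\frac12\|w-w^*\|^2$ and $\nu=\pi\tau^2/2$. Let $Y\sim N(0,\nu A^\top A)$ be independent of $Z$, so that $\mathbb E|\langle Y,v\rangle|=\tau\|Av\|$ for all $v$.

First, we replace $h$ by linear noise. For fixed $w^*$,

$$\begin{aligned}
\frac{M_1(F+\tau h)+M_1(F-\tau h)}2&=\frac12\sup_{w,w'}\big[D(w)+D(w')+\tau(h(w)-h(w'))\big]\\
&\le\frac12\,\mathbb E_Y\sup_{w,w'}\big[D(w)+D(w')+|\langle Y,w-w'\rangle|\big]\\
&=\mathbb E_Y\sup_w\big[D(w)+\langle Y,w-w^*\rangle\big].
\end{aligned}$$

The last step removes the absolute value by exchanging $w$ and $w'$, then uses the symmetry of $Y$. Let $U(y)=\sup_w[F(w)-\frac12\|w-y\|^2]$, which is Lipschitz. After completing the square, the last supremum equals

$$U(w^*+Y)-F(w^*)+\tfrac12\|Y\|^2,$$

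and $\frac12\mathbb E\|Y\|^2\le\nu/2=\pi\tau^2/4$.

Second, we absorb the noise into the initialization. Let $Q=(s^2I+\nu A^\top A)^{1/2}-sI$. Then $w^*+Y$ has the same law as $w^*+QZ$. Applying $\sqrt{s^2+y}-s\le y/(2s)$ to each eigenvalue gives

$$\mathbb E\|QZ\|^2=\|Q\|_F^2\le\frac{\nu^2\|A^\top A\|_F^2}{4s^2}\le\frac{\nu^2}{4s^2}.$$

Third, we give up a fraction $\varepsilon$ of the penalty. By Young's inequality,

$$-\tfrac12\|w-w^*-QZ\|^2\le-\tfrac{1-\varepsilon}2\|w-w^*\|^2+\tfrac1{2\varepsilon}\|QZ\|^2.$$

Therefore $\mathbb E\,U(w^*+Y)-\mathbb E\,F(w^*)\le\mathbb E\,M_{1-\varepsilon}(F)+\nu^2/(8\varepsilon s^2)$. ∎

The first step is Maurer's contraction argument [12], and merging a symmetrized loss into a Gaussian perturbation is familiar from random playout [15]. The additional observation is that the anchor is stretched only in the directions seen by $A$, so its norm $s\sqrt k$ never appears. In Section 3 we take $\varepsilon=1-\lambda$, and discounting supplies exactly the fraction of the penalty that the third step spends.

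### 2.3 Infinite width

Let $(a,\bar w)$ be random with $|a|\le1$ and $\mathbb E\|\bar w\|^2<\infty$. Let $w^*=\bar w+sZ$, with $Z$ independent of $(a,\bar w)$. An infinite network is a joint law of $(a,w^*,w)$ with this marginal on $(a,w^*)$. The penalty induces a regularizer on functions,

$$\Omega(f)=\inf\Big\{\tfrac12\mathbb E\|w-w^*\|^2:\ \mathbb E[a\,\varphi(w,z)]=f(z)\ \text{ for all }z\in\mathcal Z\Big\}.$$

**Theorem 3.** *Assume only (1), with $\mathcal Z$ an arbitrary set. If $\Omega(f),\Omega(f')\le R^2/2$, then*

$$\Omega\Big(\frac{f+f'}2\Big)\le\frac{\Omega(f)+\Omega(f')}2-\frac{\|f-f'\|_\infty^2}{4\pi(1+R/s)}.$$

We make three comments on this statement.

- For a linear model, the same inequality holds with $8$ in the denominator. Within distance $s$ of the initialization, a nonlinear network thus has the same curvature up to a constant. This distance already lets every pre-activation change by its initial standard deviation.

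- Take $a=1$, and let $\varphi(\cdot,z)$ range over all 1-Lipschitz functions of one-dimensional projections. Then $f$ determines the law $\mu$ of $w$, and $\Omega=\frac12W_2^2(\mu,\mu^*)$, where $\mu^*$ is the law of $w^*$. The norm $\|f-f'\|_\infty$ becomes the max-sliced $W_1$ distance. This is the transport inequality announced in Section 1.1.

- The factor $R/s$ is necessary. For $\mu^*=N(0,s^2)$ on the line and point masses at $\pm R$, averaging lowers $\Omega$ by exactly $Rs\sqrt{2/\pi}$, while the squared $W_1$ distance is $4R^2$.

Theorem 3 makes the standard tools of convex learning available. Part (i) below is the stability benefit of regularization. Part (ii) extends the gradient adaptive bound of [23, Theorem 2] to networks.

**Corollary 4.** *Let $\mathcal F=\{f:\Omega(f)\le R^2/2\}$.*

*(i) Let $L,L'$ be real-valued convex functionals whose difference is $G$-Lipschitz in $\|\cdot\|_\infty$. If $f,f'\in\mathcal F$ minimize $\eta L+\Omega$ and $\eta L'+\Omega$ respectively, then $\|f-f'\|_\infty\le\pi\eta G(1+R/s)$.*

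*(ii) Allow arbitrary discount factors $\lambda_t>0$, so that round $t$ has weight $\prod_{i=t}^{T-1}\lambda_i$, and arbitrary convex losses. FTRL on $\mathcal F$, with regularizer $\Omega$ and an adaptive weight, has discounted regret at most*

$$7R\sqrt{(1+R/s)V_T}$$

*against every $f\in\mathcal F$. Here $V_T=\sum_t\big(\prod_{i=t}^{T-1}\lambda_i^2\big)g_t^2$, and $g_t$ is the subgradient of $l_t$ at the prediction.*

In particular, all global minimizers of a training objective compute the same function. Adding one example changes that function by $O(\eta(1+R/s))$ on every input.

## 3 Lifelong learning at finite width

A finite network contains only $m$ samples of the noise, and an adversary has unlimited time to study them. We show that it gains nothing from doing so.

### 3.1 Main result

**Theorem 5 (Main result).** *Fix $\eta,s>0$ and $\delta\in(0,1)$, and let*

$$\iota=\log\Big[\frac H\delta\Big(2+\frac{\|\bar x\|_m+s\sqrt k}\eta\Big)\Big].$$

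*(a) Suppose $m\ge C\,dH^3\iota^2$. With probability at least $1-\delta$ over $x^*$, anchored FTRL satisfies*

$$\mathrm{Reg}_T(u)\le\frac{\|u-x^*\|_m^2}{2\eta}+6\eta H+\frac{5\eta^3H^2}{s^2}$$

*simultaneously for all data streams, all $T$ and all $u$.*

*(b) Suppose the inputs are fixed in advance and $m\ge CH^3\log^2H$. Then for all $T$,*

$$\mathbb E\sup_u\Big[\mathrm{Reg}_T(u)-\frac{\|u-x^*\|_m^2}{2\eta}\Big]\le7\eta H+\frac{5\eta^3H^2}{s^2}.$$

The first two terms in (a) are those of discounted FTRL on a linear model. The third is the price of nonconvexity. Choosing $\eta=\sqrt{r\min(r,s)/H}$ gives

$$\sup_{T}\ \sup_{\|u-x^*\|_m\le r}\mathrm{Reg}_T(u)\le12\,r\sqrt{H\max(1,r/s)}.\tag{4}$$

This bound does not depend on $m$, $k$, $d$ or $T$. The algorithm uses no randomness after initialization, and the stream may depend on $x^*$.

Since (a) covers all streams, it also applies to the linearized losses $y\mapsto g_ty$, whose regret dominates the original regret. For that variant, (3) splits into $m$ separate single-neuron problems.

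**Feature learning.** The comparators in (4) approximate every two-layer ReLU network of bounded norm. This yields a guarantee against a class that does not involve the initialization.

**Corollary 6.** *Consider the standard ReLU network with equally many positive and negative signs. Let $s=H^{-1/3}$, $\eta=H^{-2/3}$, and let $m$ be as in Theorem 5(a). With probability at least $1-2\delta$, on all streams and at all times, the discounted regret is $O(H^{2/3})$ against every function*

$$f^\circ(z)=\sum_ib_i\langle v_i,z\rangle_+,\qquad\sum_i|b_i|\,\|v_i\|\le1.$$

By comparison, random features cannot approximate even a single ReLU neuron to inverse-polynomial accuracy with polynomially many features and polynomially bounded weights [21]. The exponent $2/3$ is weaker than the nonconstructive rate of [16].

### 3.2 Lower bounds

**Theorem 7.** *Consider the standard ReLU network with any $m,d\ge1$, $s\ge0$ and $\eta>0$, and let $x_t$ minimize (3) exactly. For every $r>0$, there are a stream of linear losses fixed in advance and a time $T$ such that*

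$$\mathbb E\sup_{\|u-x^*\|_m\le r}\mathrm{Reg}_T(u)\ge c_0\max\Big\{r\sqrt H,\ \min\Big(rH,\frac{r^2}\eta\Big),\ \eta H^2\min\Big(1,\frac{\eta^2}{s^2}\Big)\Big\}.$$

*The first term is a lower bound for every algorithm. For every $\eta$, the right side is at least*

$$c_0\,r\min\big\{H,\ \sqrt{H\max(1,r/s)}\big\}.$$

*Moreover, if $m<d$, then for every realization of $x^*$ and every $\eta$, some stream forces regret at least $c_0rH$ against a comparator within distance $r$.*

Thus (4) is minimax optimal for $r\le s$, and it is the exact rate of anchored FTRL for all $r\le sH$. To attain the convex rate, the scale of the initialization must be at least comparable to the distance the weights have to travel. As $s\to0$, the guarantee degrades to the linear regret of weight decay.

## 4 Conclusion

For wide two-layer networks, regularization towards a random initialization is strongly convex in function space. Combined with discounting, it lets a fixed network learn features indefinitely on adversarial data, at the optimal convex rate within distance $s$ of its initialization.

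Several questions remain open. We have not optimized the power of $H$ in the width. The tuning of $\eta$ requires the radius $r$, and a single penalty that removes this requirement, as in [23], would be valuable. It is also open which stacked architectures have a similar property, and on which streams local search can replace global optimization.

# Appendix

**Organization.** Appendix A proves the results of Section 2, and Appendix B those of Section 3. Throughout, $F_c(w)=\sum_zc(z)\varphi(w,z)$. By (1), its Lipschitz constant is at most $\|c\|_1=\sum_z|c(z)|$.

## A Detail of Section 2

### A.1 Proof of Proposition 1

Fix a unit vector $v$, and let $z_t=(-1)^tv$ and $l_t(y)=-y$. In round $t\ge2$, the total weight $\lambda+\lambda^3+\cdots$ of the input $-z_t$ strictly exceeds the total weight $\lambda^2+\lambda^4+\cdots$ of the input $z_t$.

Suppose a neuron with $a_j=1$ had $\langle w_j,z_t\rangle>0$. Replacing $w_j$ by $-w_j$ would strictly lower the training loss and leave the penalty unchanged. Hence $f_{x_t}(z_t)\le0$, and the learner's loss is nonnegative for all $t\ge2$.

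Let $u$ place the positive neurons at $rv$ and the others at $0$. Then $f_u(v)\ge r/2$ and $f_u(-v)=0$. Along even $T$, the lower limit of the regret is at least $r/(2(1-\lambda^2))\ge rH/4$. ∎

### A.2 Proof of Theorem 3

Let $f^*(z)=\mathbb E[a\varphi(w^*,z)]$. Mixing laws shows that $\Omega$ is convex.

For each $\rho$, the admissible laws with $\mathbb E\|w-w^*\|^2\le\rho^2$ form a weakly compact set. On this set, each map to $f(z)-f^*(z)$ is continuous, because its integrand is continuous and dominated by the uniformly integrable quantity $\|w-w^*\|$. The sublevel sets of $\Omega$ are therefore compact under pointwise convergence.

The continuous linear functionals for that topology are the finitely supported $c$. By the Fenchel–Moreau theorem, for every $\alpha>0$,

$$\alpha\Omega(f)=\sup_c\big[\langle c,f-f^*\rangle-\Psi_\alpha(c)\big],\tag{5}$$

where

$$\Psi_\alpha(c)=\sup_f\big[\langle c,f-f^*\rangle-\alpha\Omega(f)\big]=\mathbb E\,M_\alpha(aF_c).$$

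The last equality follows by optimizing $w$ separately for each $(a,w^*)$. A measurable near-maximizer can be chosen from a countable dense set of bounded displacements.

Let $\bar f=(f+f')/2$, fix $z$, and let $\Delta=f(z)-f'(z)$. By symmetry and convexity we may assume $\Delta>0$. Apply (5) with $\alpha=1$ to $f$ at $c+\tau\mathbf 1_z$, and to $f'$ at $c-\tau\mathbf 1_z$:

$$\frac{\Omega(f)+\Omega(f')}2\ge\langle c,\bar f-f^*\rangle+\frac{\tau\Delta}2-\frac{\Psi_1(c+\tau\mathbf 1_z)+\Psi_1(c-\tau\mathbf 1_z)}2.$$

Apply Lemma 2 conditionally on $(a,\bar w)$, with $F=aF_c$ and $h=a\varphi(\cdot,z)$. Taking the supremum over $c$ and using (5) again,

$$\frac{\Omega(f)+\Omega(f')}2\ge(1-\varepsilon)\Omega(\bar f)+\frac{\tau\Delta}2-\frac{\pi\tau^2}4-\frac{\pi^2\tau^4}{32\varepsilon s^2}.$$

We have $\Omega(\bar f)\le R^2/2$ by convexity, and $\Delta\le2R$ by (1). Let

$$\kappa=1+\frac Rs,\qquad\tau=\frac\Delta{\pi\kappa},\qquad\varepsilon=\frac{\pi\tau^2}{4sR}.$$

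Then $\varepsilon\le(R/s)/(\pi\kappa^2)<1$. Both $\varepsilon\Omega(\bar f)$ and the quartic term are at most $\pi\tau^2R/(8s)$. Hence

$$\frac{\Omega(f)+\Omega(f')}2-\Omega(\bar f)\ge\frac{\tau\Delta}2-\frac{\pi\kappa\tau^2}4=\frac{\Delta^2}{4\pi\kappa}.$$

Taking the supremum over $z$ completes the proof. ∎

### A.3 Proof of Corollary 4

Let $\kappa=1+R/s$. Suppose $f$ minimizes $\Phi=L+\beta\Omega$ over $\mathcal F$, with $L$ convex and $\beta\ge0$. For every $f'\in\mathcal F$, Theorem 3 gives

$$\Phi(f')-\Phi(f)\ge\Phi(f')+\Phi(f)-2\Phi\Big(\frac{f+f'}2\Big)\ge\frac{\beta\|f-f'\|_\infty^2}{2\pi\kappa}.\tag{6}$$

For (i), add (6) for the two objectives. This gives $\|f-f'\|_\infty^2/(\pi\kappa)\le\eta G\|f-f'\|_\infty$.

For (ii), we use the rescaling trick of [23]. Divide $g_t$ by $\prod_{i<t}\lambda_i$, and multiply the final bound by $\prod_{i<T}\lambda_i$. It then suffices to bound the linearized regret when $\lambda_t\equiv1$, which we do as in [14].

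Let $\beta_t=\sqrt{\kappa V_{t-1}}/R$. Let $f_t$ minimize $\Phi_t(f)=\sum_{i<t}g_if(z_i)+\beta_t\Omega(f)$ over the compact set $\mathcal F$. Since $\beta_t$ is nondecreasing, (6) gives

$$\min\Phi_{t+1}\ge\min\Phi_t+g_tf_t(z_t)-\max_{0\le\Delta\le2R}\Big[|g_t|\Delta-\frac{\beta_t\Delta^2}{2\pi\kappa}\Big].$$

The maximum is zero if $g_t=0$. Otherwise it is at most

$$\min\Big(2R|g_t|,\frac{\pi\kappa g_t^2}{2\beta_t}\Big)\le\frac{2R\sqrt\kappa\,g_t^2}{\max(|g_t|,\sqrt{V_{t-1}})}\le\frac{2\sqrt2R\sqrt\kappa\,g_t^2}{\sqrt{V_t}}.$$

These terms sum to at most $4\sqrt2R\sqrt{\kappa V_T}$. Finally, $\min\Phi_1=0$, and $\min\Phi_{T+1}\le\sum_tg_tf(z_t)+\frac12R\sqrt{\kappa V_T}$ for every $f\in\mathcal F$. The claim follows since $4\sqrt2+\frac12<7$. ∎

## B Detail of Section 3

### B.1 Proof of Theorem 5

Let $B=\eta H$ and $n=\lceil H\log(32H^2)\rceil$, so that

$$4B^2\lambda^n\le\eta^2/8.\tag{7}$$

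Let $\mathcal C$ be the set of all finite sums $c=\sum_{i\ge1}\eta\lambda^ig_i\mathbf 1_{\zeta_i}$ with $|g_i|\le1$ and $\zeta_i\in\mathcal Z$. Every such $c$ has $\|c\|_1\le\lambda B$. Given a stream, let $\mathcal C_t\subset\mathcal C$ consist of the sums over $i<t$ with $\zeta_i=z_{t-i}$. Define

$$\hat\Psi_\alpha(c)=\sup_x\Big[\langle c,f_x-f_{x^*}\rangle-\frac\alpha2\|x-x^*\|_m^2\Big],$$

$$\Gamma(c,z)=\frac{\hat\Psi_1(c+2\eta\mathbf 1_z)+\hat\Psi_1(c-2\eta\mathbf 1_z)}2-\hat\Psi_\lambda(c),\qquad\Gamma_t=\sup_{c\in\mathcal C_t}\Gamma(c,z_t).$$

The supremum over $x$ separates across neurons. Thus $\hat\Psi_\alpha(c)$ is the average of the independent variables $M_\alpha(a_jF_c)$, each with its own anchor $w_j^*$.

The proof has two steps. Lemma 8 bounds the regret deterministically in terms of $\Gamma_t$, and Lemma 9 controls $\Gamma_t$.

For the first step we use the Shapley–Folkman lemma, following [3, 22]. It states that for sets $S_j\subset\mathbb R^N$, every point of $\mathrm{conv}(\sum_jS_j)$ can be written as $\sum_jp_j$, with $p_j\in\mathrm{conv}\,S_j$ for all $j$ and $p_j\in S_j$ for all but at most $N$ indices.

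**Lemma 8.** *If $m\ge4H^2(n+1)$, then for every $x^*$, every stream, and all $T$ and $u$,*

$$\eta\,\mathrm{Reg}_T(u)\le\frac12\|u-x^*\|_m^2+\sum_{t=1}^T\lambda^{T-t}\Big(\Gamma_t+\frac32\eta^2\Big).$$

*Proof.* Let

$$P_t=\min_x\Big[\eta\sum_{i\le t}\lambda^{t-i}l_i(f_x(z_i))+\frac12\|x-x^*\|_m^2\Big],\qquad P_0=0.$$

Fix $t$. For $y\in\mathbb R^{t-1}$, let $L(y)=\eta\sum_{i<t}\lambda^{t-i}l_i(f_{x^*}(z_i)+y_i)$, and let $y(x)_i=f_x(z_i)-f_{x^*}(z_i)$. Then

$$\lambda P_{t-1}=\min_x\Big[L(y(x))+\frac\lambda2\|x-x^*\|_m^2\Big].$$

*Relaxation.* Define the compact sets

$$S_j=\Big\{\Big(\big(a_j[\varphi(w,z_i)-\varphi(w_j^*,z_i)]\big)_{i<t},\ \tfrac\lambda2\|w-w_j^*\|^2\Big):\ \|w-w_j^*\|\le2B\Big\}.$$

Let $(y^\circ,\omega^\circ)$ minimize $L(y)+\omega$ over $S=\mathrm{conv}(\frac1m\sum_jS_j)$. By first-order optimality, $L$ has a subgradient $-c$ at $y^\circ$ such that $(y^\circ,\omega^\circ)$ also minimizes $-\langle c,y\rangle+\omega$ over $S$. Since the losses are 1-Lipschitz, we may regard $c$ as an element of $\mathcal C_t$.

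The maximizers in $M_\lambda(a_jF_c)$ lie within $2B$ of their anchors, so this last minimum equals $-\hat\Psi_\lambda(c)$. With $b=L(y^\circ)+\langle c,y^\circ\rangle$, we obtain

$$L(y)\ge b-\langle c,y\rangle\ \text{ for all }y,\qquad L(y^\circ)+\omega^\circ=b-\hat\Psi_\lambda(c).\tag{8}$$

*Rounding.* Project onto the coordinate $\omega$ and the at most $n$ most recent coordinates of $y$, and apply the Shapley–Folkman lemma to the projection of $(y^\circ,\omega^\circ)$. This assigns actual weights to all but at most $n+1$ neurons. Place the remaining neurons at their anchors, and call the resulting network $\tilde x$.

Its penalty $\frac\lambda2\|\tilde x-x^*\|_m^2$ is at most $\omega^\circ$. Each recent coordinate of $y(\tilde x)$ is within $2B(n+1)/m$ of the corresponding coordinate of $y^\circ$, and each older coordinate is within $4B$. By (7) and (8),

$$\lambda P_{t-1}\le L(y^\circ)+\omega^\circ+\frac{2B^2(n+1)}m+4B^2\lambda^n\le b-\hat\Psi_\lambda(c)+\eta^2.\tag{9}$$

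*One round.* By (8) and the definition of $\hat\Psi_1$, for every $x$ and either sign,

$$J_t(x)\ge b-\hat\Psi_1(c\pm2\eta\mathbf 1_{z_t})\pm2\eta\big(f_x(z_t)-f_{x^*}(z_t)\big).$$

Average this over two networks $x,x'$ with opposite signs, and use (9):

$$\frac{J_t(x)+J_t(x')}2\ge\lambda P_{t-1}+\eta\,|f_x(z_t)-f_{x'}(z_t)|-\Gamma_t-\eta^2.$$

Take $x=x_t$, and let $x'$ attain $P_t$. Since $J_t(x')\ge J_t(x_t)-\eta^2$ and $l_t$ is 1-Lipschitz,

$$\begin{aligned}
P_t&=J_t(x')+\eta\,l_t(f_{x'}(z_t))\\
&\ge\frac{J_t(x_t)+J_t(x')}2-\frac{\eta^2}2+\eta\,l_t(f_{x_t}(z_t))-\eta\,|f_{x_t}(z_t)-f_{x'}(z_t)|\\
&\ge\lambda P_{t-1}+\eta\,l_t(f_{x_t}(z_t))-\Gamma_t-\frac32\eta^2.
\end{aligned}$$

Multiply by $\lambda^{T-t}$, sum over $t$, and bound $P_T$ by the value of its objective at $u$. ∎

**Lemma 9.** *Let $\Gamma^*=\pi\eta^2+\pi^2\eta^4H/(2s^2)$.*

*(a) Under the assumptions of Theorem 5(a), with probability at least $1-\delta$, we have $\Gamma(c,z)\le\Gamma^*+\eta^2$ for all $c\in\mathcal C$ and $z\in\mathcal Z$.*

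*(b) Under the assumptions of Theorem 5(b), $\mathbb E\,\Gamma_t\le\Gamma^*+2\eta^2$ for all $t$.*

*Proof.* Fix $c$ and $z$. Then $\Gamma(c,z)$ is the average of the independent variables

$$X_j=\frac{M_1(F+2\eta h)+M_1(F-2\eta h)}2-M_\lambda(F),\qquad F=a_jF_c,\quad h=a_j\varphi(\cdot,z).$$

Lemma 2 with $\tau=2\eta$ and $\varepsilon=1/H$ gives $\mathbb EX_j\le\Gamma^*$.

These variables are bounded. Splitting the penalty into fractions $\lambda$ and $1/H$ gives

$$X_j\le\sup_{\rho\ge0}\Big[2\eta\rho-\frac{\rho^2}{2H}\Big]=2\eta^2H.$$

Evaluating both $M_1$ terms at a maximizer of $M_\lambda(F)$ gives $X_j\ge-(2B)^2/(2H)=-2\eta^2H$. By Hoeffding's inequality,

$$\mathbb P\big[\Gamma(c,z)>\Gamma^*+\eta^2/2\big]\le\exp\big(-m/(32H^2)\big).\tag{10}$$

*Part (a).* Let $\Lambda=(\|\bar x\|_m+s\sqrt k)\sqrt{2/\delta}$. By Markov's inequality, $\|x^*\|_m\le\Lambda$ with probability at least $1-\delta/2$.

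Since $\|c\pm2\eta\mathbf 1_z\|_1\le2B$ and $\|c\|_1\le\lambda B$, all three suprema in $\Gamma$ are attained in the ball $\|x-x^*\|_m\le4B$. On this ball, $f_x-f_{x^*}$ is bounded by $4B$. When $\|x^*\|_m\le\Lambda$, it is also $(2\Lambda+4B)$-Lipschitz in the input, by (2).

Let $\gamma=(96H^2+32H\Lambda/\eta)^{-1}$. Truncate $c$ to its first $n$ terms, round each $g_i$ to a $\gamma$-net of $[-1,1]$, and round $z$ and each $\zeta_i$ to a $\gamma$-net of $\mathcal Z$. On the ball, each of the three objectives changes by at most

$$4B^2\lambda^n+4B^2\gamma+2B\gamma(2\Lambda+4B)\le\eta^2/4.$$

Hence $\Gamma$ changes by at most $\eta^2/2$. The rounded pairs belong to a fixed set of size at most $(3/\gamma)^{n+(n+1)d}=\exp(O(dH\iota^2))$. A union bound in (10) proves (a).

*Part (b).* Here the inputs are fixed, so we only truncate $c$ and round the $g_i$, with $\gamma=1/(32H^2)$. Again $\Gamma$ changes by at most $\eta^2/2$. There are $\exp(O(H\log^2H))$ rounded points, so $\Gamma_t\le\Gamma^*+\eta^2$ except with probability at most $1/(2H)$. Since $\Gamma_t\le2\eta^2H$ always, (b) follows. ∎

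For large enough $C$, both width assumptions of Theorem 5 imply that of Lemma 8. The theorem follows from the two lemmas, using $\sum_t\lambda^{T-t}\le H$, $\pi+5/2<6$ and $\pi^2/2<5$. ∎

### B.2 Proof of Corollary 6

The $m\times d$ matrix with rows $Z_j$ has operator norm at most $2\sqrt m+\sqrt d\le3\sqrt m$, except with probability $e^{-m/2}\le\delta$. On this event,

$$\frac1m\sum_j|\langle w_j^*,z\rangle|\le3s\qquad\text{for all }z\in\mathcal Z.$$

Fix $f^\circ$. By homogeneity, assume $\|v_i\|=1$ and $\sum_i|b_i|\le1$. Independently for each neuron $j$, set $w_j'=2v_i$ with probability $(a_jb_i)_+$, and $w_j'=0$ with the remaining probability. The resulting network $x'$ satisfies $\mathbb Ef_{x'}=f^\circ$. By symmetrization and the contraction inequality, with independent random signs $\xi_j$,

$$\mathbb E\|f_{x'}-f^\circ\|_\infty\le\frac4m\,\mathbb E\Big\|\sum_j\xi_jw_j'\Big\|\le\frac8{\sqrt m}.$$

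Fix a realization meeting this bound and let $u=x^*+x'$. Then $\|u-x^*\|_m\le2$ and $\|f_u-f^\circ\|_\infty\le3s+8/\sqrt m$. By Theorem 5(a), the regret against $f^\circ$ is at most

$$\frac2\eta+6\eta H+\frac{5\eta^3H^2}{s^2}+H\Big(3s+\frac8{\sqrt m}\Big)=O(H^{2/3}).\qquad∎$$

### B.3 Proof of Theorem 7

Fix a unit vector $v$. Let $u^+$ be $x^*$ with every positive neuron shifted by $rv$, and let $D=f_{u^+}(v)-f_{x^*}(v)\ge0$. At least half of the neurons are positive, and each has $\langle w_j^*,v\rangle\ge0$ with probability at least $1/2$. Hence $\mathbb ED\ge r/4$. We use one stream for each term, and let $T\to\infty$.

**First term.** Let $z_t=v$ and $l_t(y)=-\xi_ty$, with independent random signs $\xi_t$. Write $W=\sum_t\lambda^{T-t}\xi_t$. For any algorithm, $\mathrm{Reg}_T(x^*)$ has mean zero over the signs, and

$$\max\{\mathrm{Reg}_T(x^*),\mathrm{Reg}_T(u^+)\}=\mathrm{Reg}_T(x^*)+DW_+.$$

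By Khintchine's inequality, $\liminf_T\mathbb EW_+\ge\sqrt H/4$. Some fixed sign sequence therefore forces expected regret at least $c_0r\sqrt H$.

**Second term.** Let $z_t=v$ and $l_t(y)=-gy$, with $g=\min(1,r/(16\eta H))$. Comparing $J_t(x_t)$ with $J_t(x^*)$ gives $\|x_t-x^*\|_m\le2\eta gH\le r/8$. The expected regret against $u^+$ is thus at least $gr/8$ in every round. In the limit, its discounted sum is at least $\frac18\min(rH,r^2/(16\eta))$.

**Third term.** For $p^*\sim N(0,s^2)$, let

$$q=\mathbb P[-\eta/8<p^*\le0]\ge c_0\min(1,\eta/s),\qquad\mu=q/8.$$

Group the rounds in pairs. Both rounds of the $i$-th pair use the input $z=(-1)^iv$. The first has loss $-(\frac12+\mu)y$ and the second has loss $\frac\lambda2y$.

The objective separates across neurons. The pre-activation $p=\langle w_j,z\rangle$ maximizes

$$a_j\big[\alpha\,p_++\beta\,(-p)_+\big]-\tfrac12(p-p^*)^2,\qquad p^*=\langle w_j^*,z\rangle,$$

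where $\alpha,\beta\ge0$ are the accumulated coefficients of the inputs $z$ and $-z$. Let $\theta=(\beta-\alpha)/2$. Apart from ties at $p^*=\theta$, solving this problem shows that:

- a positive neuron outputs $(p^*+\alpha)\mathbf 1[p^*>\theta]$;
- a negative neuron outputs $-(p^*-\alpha)_+$.

From the start of one pair to the start of the next, $(\alpha,\beta)$ becomes $(\lambda^2\beta,\lambda^2(\alpha+\eta\mu))$. This map is a contraction, with fixed point

$$\beta=\frac{\lambda^2\eta\mu}{1-\lambda^4},\qquad\alpha=\lambda^2\beta,\qquad0<\theta\le\frac{\eta\mu}4.$$

Starting from this point, the second round of the pair has coefficients

$$\alpha'=\lambda\big(\alpha+\eta(\tfrac12+\mu)\big)\ge\alpha,\qquad\beta'=\lambda\beta\ge\alpha,\qquad\theta'\le-\frac{\lambda\eta}4\le-\frac\eta8.$$

The first inequality uses $(1-\lambda)\alpha\le\lambda\eta\mu$. Both thresholds are nonzero, so the expected outputs are continuous at these coefficients, even if $s=0$. It therefore suffices to analyze the fixed point.

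Let $G_1$ and $G_2$ be the two predictions of the pair, minus $f_{x^*}(z)$. The output formulas give $G_1\le\alpha$. They also show that no neuron's output decreases between the two rounds. A positive neuron with $-\eta/8<p^*\le0$ moves from output $0$ to output

$$p^*+\alpha'>\frac{\alpha'+\beta'}2\ge\alpha.$$

Hence $\mathbb E[G_2-G_1]\ge\alpha q/2$. The expected regret of the pair against $x^*$, discounted to its last round, is

$$\lambda\,\mathbb E\Big[\frac{G_2-G_1}2-\mu G_1\Big]\ge\frac{\lambda\alpha q}8.$$

Summing over pairs, the expected regret along even $T$ tends to at least

$$\frac{\lambda\alpha q}{8(1-\lambda^2)}=\frac{\lambda^5\eta q^2}{64(1-\lambda^2)(1-\lambda^4)}\ge c_0\,\eta H^2\min\Big(1,\frac{\eta^2}{s^2}\Big).$$

**Combining the terms.** If $r^2/\eta\ge rH$, the second term is $rH$. Otherwise it is $r^2/\eta$, and there are two cases.

- If $\eta>s$, its geometric mean with the third term $\eta H^2$ is $rH$.
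- If $\eta\le s$, the larger of the two terms is at least $(r^2/\eta)^{3/4}(\eta^3H^2/s^2)^{1/4}=r\sqrt{Hr/s}$.

Together with the first term, this proves the bound that is uniform in $\eta$.

**Width.** If $m<d$, choose $v$ orthogonal to all the anchors. Then $p^*=0$ for every neuron, and the arguments above apply with $s=0$. They give regret at least $c_0rH$. ∎
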